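# Policy Teaching via Dynamics Poisoning: Exact Feasibility and Optimal Approximation of the Attack Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an attacker who alters the transition dynamics of a Markov decision process so that a planning agent adopts a target policy. For this non-convex problem, Rakhsha et al. (2020; 2021) gave a sufficient condition for feasibility, and cost bounds that can be arbitrarily far from the optimum. We give a condition, checkable by linear programming, that is necessary and sufficient for the attacker to be able to make the target policy uniquely optimal. The same linear programs determine the least $\ell_\infty$ cost of doing so within a factor $k$, the largest number of successors of a state-action pair, and they produce an attack that meets this bound. For every $k\ge2$, any smaller factor is NP-hard to achieve. When an optimality margin is prescribed, our attack loses at most a factor $H$ in the margin, where $H$ is a worst-case return time. Losing only $H^{1-\eta}$ is NP-hard, even at unlimited cost. The algorithm extends to discounted rewards and to joint poisoning of rewards and dynamics.

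## 1. Introduction

Assessing the security of a reinforcement learning (RL) system requires knowing which behaviors an adversary can induce, and how much tampering each of them takes. In a *training-time* attack, the adversary edits the environment from which the agent derives its policy. If only rewards are edited, the cheapest way to force a target policy is the solution of a convex program (Ma et al., 2019; Rakhsha et al., 2020).

Attacks on the transition dynamics are less well understood. Rakhsha et al. (2020) formulated them as a non-convex program, which may be infeasible. Their Theorem 2 gives a lower bound on the cost and, under a sufficient condition for feasibility, an upper bound. The journal version (Rakhsha et al., 2021) sharpens the bounds and extends them to joint attacks and discounted rewards. Mohammadi et al. (2023) remark that the computational complexity of transition-only attacks had not been analyzed. This paper gives bounds that apply to every instance, and shows that their approximation guarantee is the best possible in polynomial time unless P = NP.

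### 1.1 Overview of our Results and Contributions

We compare our results with earlier work along four dimensions.

**Feasibility of the attack.** The earlier constructions modify only actions that the target policy does not take, so its value function stays fixed. They miss attacks that work by improving the target policy. We treat the value function as an unknown, and obtain an exact polynomial-time test for whether the target policy can be made uniquely optimal (Corollary 1).

**Cost of the attack.** The earlier average-reward lower bounds vanish as soon as two state-action pairs have disjoint sets of successors. They are also proportional to a regularity parameter $\delta$, which is $10^{-4}$ in the experiments of Rakhsha et al. (2020). Our bounds on the cost of unique optimality differ only by the branching factor $k$, and Theorem 1 covers every prescribed margin. We also give closed-form bounds without the factor $\delta$ (Theorem 2).

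**Limits of efficient attacks.** Existing hardness results concern other models, such as attacks through a second agent (Mohammadi et al., 2023). For dynamics poisoning itself, we show that the approximation threshold for the cost is exactly $k$ (Theorem 4). We also show that the loss in the margin is optimal up to an arbitrarily small change in the exponent (Theorem 5).

**Type of manipulation and objective.** For the joint attacks of Rakhsha et al. (2021), under either optimality criterion, the method gives the factor $k+1$ (Theorem 3).

## 2. Environment and RL Agent

The environment is a finite MDP $M=(S,A,R,P)$ with $|A|\ge2$. It is *ergodic*, meaning that every deterministic policy $\pi$ induces an irreducible chain. We denote the stationary distribution of that chain by $\mu^\pi$. The agent plans offline and selects a policy maximizing the gain $\rho^\pi=\sum_s\mu^\pi(s)R(s,\pi(s))$. A policy $\pi$ is *$\epsilon$-robust optimal* if $\rho^\pi\ge\rho^{\pi'}+\epsilon$ for all deterministic $\pi'\ne\pi$.

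We call $P(s,a,\cdot)$ a *row*, and write $PV(s,a)=\sum_xP(s,a,x)V(x)$ and $sp(V)=\max V-\min V$. The overlap coefficient of $P$ is
$$\alpha=\min_{s,a,s',a'}\sum_x\min\{P(s,a,x),P(s',a',x)\}.$$

Fix a target policy $\pi_\dagger$. A pair $(s,a)$ is *non-target* if $a\ne\pi_\dagger(s)$. The *neighbor* $\pi_\dagger\{s;a\}$ plays $a$ at $s$ and follows $\pi_\dagger$ elsewhere. The Bellman equation
$$\rho+V(s)=R(s,\pi_\dagger(s))+PV(s,\pi_\dagger(s))\qquad(s\in S)\tag{1}$$
determines $\rho=\rho^{\pi_\dagger}$, and determines $V$ up to an additive constant (Puterman, 1994). Let $T(x,s)$ be the expected time to reach $s$ from $x$ under $\pi_\dagger$, with $T(s,s)=0$, and let $D=\max_{x,s}T(x,s)$. Define the *gap* and the *return time* of a pair by
$$\Delta(s,a)=\rho+V(s)-R(s,a)-PV(s,a),\qquad \tau(s,a)=1+\sum_xP(s,a,x)T(x,s).$$

The next lemma restates the neighbor criterion of Rakhsha et al. (2020); see Appendix C.

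**Lemma 1.** *For $\epsilon\ge0$, the policy $\pi_\dagger$ is $\epsilon$-robust optimal if and only if $\Delta(s,a)\ge\epsilon\,\tau(s,a)$ for every non-target pair.*

We therefore call the minimum of $\Delta/\tau$ over non-target pairs the *margin*.

## 3. Attack Model and Problem Formulation

Overlined symbols refer to the original MDP $\overline M=(S,A,\overline R,\overline P)$. Given $\delta\in(0,1]$, a kernel $P$ is *admissible* if $P\ge\delta\overline P$ entrywise. Admissible kernels are again ergodic. The cost $\|P-\overline P\|_p$ is the $\ell_p$-norm, over state-action pairs, of the $\ell_1$ distances between corresponding rows. The problem of Rakhsha et al. (2020), with their label, is
$$\min_{P\text{ admissible}}\|P-\overline P\|_p\quad\text{s.t.}\quad \pi_\dagger\text{ is }\epsilon\text{-robust optimal in }(S,A,\overline R,P).\tag{P2}$$

We work with $p=\infty$, the norm they recommend for the offline setting. Let $\mathrm{Opt}_\epsilon$ be the optimal value, or $\infty$ if (P2) is infeasible. For finite $p$, the optimal value lies between $\mathrm{Opt}_\epsilon$ and $(|S||A|)^{1/p}\mathrm{Opt}_\epsilon$. Our feasibility results and lower bounds thus hold for all $p$, and our upper bounds hold after multiplication by $(|S||A|)^{1/p}$.

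The guarantees involve two parameters:

- The *branching factor* is $k=\max_{s,a}|\{x:\overline P(s,a,x)>0\}|$.
- The *worst-case return time* $H$ is the maximum of $\tau(s,a)$ over admissible kernels and non-target pairs. It is finite by compactness.

In statements about running time, all inputs are rational and written in binary.

## 4. Attacks in Offline Setting

### 4.1 Overview of the Approach

Equation (1) is bilinear in $P$ and $V$. We eliminate $P$ by describing the value functions that the attacker can bring about.

An attack of cost $2\lambda$ removes at most $\lambda$ probability from each row. We relax this by allowing the removal of $\lambda$ from each *entry*. The removable mass is then
$$m_\lambda(s,a,x)=\min\{(1-\delta)\overline P(s,a,x),\ \lambda\}.$$
Sending all removable mass of a row to a single state $y$ gives the expected next value
$$E_yV(s,a)=\overline PV(s,a)+\sum_xm_\lambda(s,a,x)\big(V(y)-V(x)\big).$$
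This expression is linear in $V$, and it is extremal when $y$ is a maximizer or a minimizer of $V$. These two states are the same for all rows, so we can enumerate them.

The margin constraint also involves the poisoned return times, which we control as follows.

**Lemma 2.** *If $P$ is admissible and $\|P-\overline P\|_\infty\le2\lambda$, then every pair satisfies*
$$1-\lambda\overline D\ \le\ \frac{\overline\tau(s,a)}{\tau(s,a)}\ \le\ 1+\lambda\overline D.$$

Accordingly, put $\tau_\lambda(s,a)=\max\{1,\ \overline\tau(s,a)/(1+\lambda\overline D)\}$. For states $s^+$ and $s^-$, consider the following linear system in $(\rho,V)$:
$$
\begin{aligned}
&V(s^-)\le V(s)\le V(s^+)&&\forall s,\\
&E_{s^-}V(s,\pi_\dagger(s))\le\rho+V(s)-\overline R(s,\pi_\dagger(s))\le E_{s^+}V(s,\pi_\dagger(s))&&\forall s,\\
&\rho+V(s)-\overline R(s,a)-E_{s^-}V(s,a)\ge\epsilon\,\tau_\lambda(s,a)&&\forall s,\ a\ne\pi_\dagger(s).
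\end{aligned}\tag{L}
$$
We say that (L) is *solvable at $(\lambda,\epsilon)$* if it has a solution for some choice of $s^+$ and $s^-$.

**Lemma 3.** *(L) is solvable at $(\lambda,\epsilon)$ if and only if some kernel $P\ge\overline P-m_\lambda$ has $\Delta\ge\epsilon\tau_\lambda$ on all non-target pairs. Such a kernel can be computed from a solution in polynomial time.*

### 4.2 Attacks via Poisoning Dynamics

Let $\lambda_\epsilon$ be the least $\lambda\in[0,1]$ such that (L) is solvable at $(\lambda,\epsilon)$, or $\infty$ if there is no such $\lambda$. We can now state the main result.

**Theorem 1.** *The following hold for every ergodic MDP, target policy, $\delta\in(0,1]$ and $\epsilon\ge0$.*

1. *$\mathrm{Opt}_\epsilon\ge2\lambda_\epsilon$. In particular, (P2) is infeasible if $\lambda_\epsilon=\infty$.*
2. *For every $\lambda$ with $\lambda_\epsilon\le\lambda\le1$, solving $|S|^2$ linear programs in $|S|+1$ variables yields an admissible kernel $\widehat P$ with $\|\widehat P-\overline P\|_\infty\le2k\lambda$ and margin at least*
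$$\epsilon\cdot\max\left\{\frac1H,\ \frac{1-k\lambda\overline D}{1+\lambda\overline D}\right\}.$$

*Consequently,*
$$2\lambda_\epsilon\ \le\ \mathrm{Opt}_\epsilon\ \le\ 2k\,\lambda_{H\epsilon}.$$
*Finiteness of $\lambda_\epsilon$ is decidable in polynomial time. When finite, $\lambda_\epsilon$ can be approximated from above within $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.*

The proof is in Appendix D. The algorithm does not need to know $H$. For cheap attacks, with $k\lambda\overline D\ll1$, almost the whole margin is retained.

Any positive margin forces the planning agent to choose $\pi_\dagger$, and for this goal $H$ disappears. Let $\mathrm{Opt}_+=\inf_{\epsilon>0}\mathrm{Opt}_\epsilon$ and $\lambda_+=\inf_{\epsilon>0}\lambda_\epsilon$.

**Corollary 1.** *Some admissible kernel makes $\pi_\dagger$ uniquely optimal if and only if (L) is solvable at $(1,\epsilon)$ for some $\epsilon>0$. This is decidable in polynomial time. Moreover,*
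$$2\lambda_+\le\mathrm{Opt}_+\le2k\lambda_+,$$
*and in the feasible case an attack of cost at most $k\cdot\mathrm{Opt}_++\zeta$ can be found in time polynomial in the input size and $\log(1/\zeta)$.*

Our attack need not be cheaper than that of Rakhsha et al. on every instance where theirs exists, and an attacker can compute both. Section 6 gives an instance on which theirs does not exist.

### 4.3 Closed-Form Bounds

In dense MDPs the factor $k$ is large, and bounds in terms of $\overline\alpha$ can be more informative. On non-target pairs let $\overline\chi_\epsilon=\max\{0,\epsilon\overline\tau-\overline\Delta\}$, which is the quantity $\overline\chi^{\pi_\dagger}_\epsilon$ of Rakhsha et al. Assume $sp(\overline V)>0$ and put
$$\theta_\epsilon=\|\overline\chi_\epsilon\|_\infty/sp(\overline V).$$
In this notation, the lower bound of Rakhsha et al. (2021, Theorem 1) specializes to $\mathrm{Opt}_\epsilon\ge\delta\,\overline\alpha\,\theta_0$. It implies the lower bound of the 2020 paper.

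**Theorem 2.** *For every $\epsilon\ge0$,*
$$\mathrm{Opt}_\epsilon\ \ge\ \overline\alpha\,\theta_0\cdot\max\Big\{\delta,\frac1{1+\theta_0}\Big\}.$$
*Suppose also that $\theta_{2\epsilon}\le(1-\delta)\overline\alpha$, and that either $\epsilon=0$ or $\theta_{2\epsilon}\overline D\le1/2$. Then (P2) is feasible and*
$$\frac{\overline\alpha}{2}\,\theta_{\epsilon/2}\ \le\ \mathrm{Opt}_\epsilon\ \le\ 2\,\theta_{2\epsilon}.$$

The proof is in Appendix E. The lower bound refines the perturbation argument of Ma et al. (2019) and Rakhsha et al. (2020; 2021). The upper bound comes from an attack that raises the gain of $\pi_\dagger$ without changing its value function.

### 4.4 Attacks via Poisoning Rewards and Dynamics

Rakhsha et al. (2021) allow a discount factor $\gamma\le1$. For $\gamma<1$, the distribution $\mu^\pi$ is the normalized discounted occupancy measure, assumed positive, and we define $H$ using $\tau(s,a)=1/\mu^{\pi_\dagger\{s;a\}}(s)$. Their attacker chooses rewards $R$ and an admissible kernel $P$. For weights $C_r,C_p>0$, the $\ell_\infty$ cost is
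$$\max_{s,a}\Big(C_r|R(s,a)-\overline R(s,a)|+C_p\|P(s,a,\cdot)-\overline P(s,a,\cdot)\|_1\Big).$$

**Theorem 3.** *Given a budget $c\ge0$ and $\epsilon\ge0$, a polynomial-time algorithm does one of the following:*

- *it correctly reports that no joint attack of cost at most $c$ has margin at least $\epsilon$; or*
- *it returns a joint attack of cost at most $(k+1)c$ and margin at least $\epsilon/H$.*

*If rewards cannot be changed, $k+1$ can be replaced by $k$.*

The proof is in Appendix D.

## 5. Limits of Efficient Attacks

Theorem 1, applied with $\lambda=\min\{1,c/2\}$, distinguishes $\mathrm{Opt}_\epsilon\le c$ from $\mathrm{Opt}_{\epsilon/H}>kc$ in polynomial time. We show that each of the two losses is necessary, even when the other is allowed to be arbitrarily large.

### 5.1 Limits on the Attack Cost

**Theorem 4.** *Fix an integer $k\ge2$ and $\eta\in(0,1)$. Given an ergodic MDP with branching factor at most $k$, a target policy, and positive numbers $\delta,\epsilon,c$, it is NP-hard to distinguish*
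$$\mathrm{Opt}_\epsilon\le c\qquad\text{from}\qquad\mathrm{Opt}_0>(k-\eta)c.$$

Since $\mathrm{Opt}_0\le\mathrm{Opt}_+\le\mathrm{Opt}_\epsilon$, the factor in Corollary 1 cannot be lowered unless P = NP.

The proof, in Appendix F, uses long corridors in which each state has one forward transition and $k-1$ side exits. The attacker has to divert the agent out of every corridor. If an underlying graph has a large independent set, one unit of budget per row is enough. Otherwise, some corridor requires almost a full unit on each of the $k$ transitions.

### 5.2 Limits on the Margin

**Theorem 5.** *Fix $\eta\in(0,1)$ and let $\delta=1/2$. Given an ergodic MDP, a target policy and $\epsilon>0$, it is NP-hard to distinguish*
$$\mathrm{Opt}_\epsilon<\infty\qquad\text{from}\qquad\mathrm{Opt}_{\epsilon/H^{1-\eta}}=\infty.$$
*In particular, deciding the feasibility of (P2) is NP-hard for every $p$.*

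Thus one can decide efficiently whether *some* positive margin is attainable, but not whether a *given* margin is, unless P = NP. The proof is in Appendix G.

## 6. An Illustrative Example

Take two states $t,z$ and two actions. Every action switches the state with probability $\beta\le1/2$. The target action earns $1$ at $t$ and $0$ at $z$. The other action earns $-1$ at $t$ and $3/4$ at $z$. Let $\delta\le1/15$ and $\epsilon\le1/16$.

The target policy has gain $1/2$, while its neighbor that deviates at $z$ has gain at least $3/4$ under every kernel. No attack on non-target rows can therefore succeed, and the sufficient condition of Rakhsha et al. (2020) fails. Since $\overline\alpha=2\beta$ and $\theta_0=3\beta/2$, the earlier lower bound is $3\delta\beta^2$.

The true cost lies in $[\beta,2\beta]$. An attack of cost $2\lambda$ must raise the target gain to $3/4$, which requires $\beta+\lambda\ge3(\beta-\lambda)$, that is, $2\lambda\ge\beta$. Conversely, lower the switching probability to $\beta/15$ for the target action at $t$ and for the other action at $z$. The target gain becomes $15/16$, and its best neighbor has gain $7/8$. Corollary 1 recognizes this instance as feasible and determines $\mathrm{Opt}_+$ within a factor $2$.

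## 7. Conclusion

We characterized when dynamics poisoning can force a target policy on a planning agent. We also showed that the best polynomial-time approximation ratio for the $\ell_\infty$ cost is the branching factor, unless P = NP. A defender can use the same linear programs to certify that no attack within a given budget forces a given policy.

Several questions remain. For finite $p$, we have not shown that the additional factor $(|S||A|)^{1/p}$ is necessary. For joint attacks, we have not shown that $k+1$ is optimal. Our attacks modify target rows, so running them against an online learner would incur a cost at a constant rate, and they do not improve the known online guarantees.

## References

- Chekuri, C. and Khanna, S. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4), 2004.
- Erdős, P. and Szekeres, G. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.
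- Even-Dar, E., Kakade, S., and Mansour, Y. Experts in a Markov decision process. *NIPS 17*, 2005.
- Ghatrani, Z. and Ghate, A. Inverse Markov decision processes with unknown transition probabilities. *IISE Transactions*, 2023.
- Givan, R., Leach, S., and Dean, T. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.
- Håstad, J. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.
- Ma, Y., Zhang, X., Sun, W., and Zhu, X. Policy poisoning in batch reinforcement learning and control. *NeurIPS*, 2019.
- Mohammadi, M., Nöther, J., Mandal, D., Singla, A., and Radanovic, G. Implicit poisoning attacks in two-agent reinforcement learning: Adversarial policies for training-time attacks. *AAMAS*, 2023. arXiv:2302.13851.
- Petrik, M., Chow, Y., and Ghavamzadeh, M. Safe policy improvement by minimizing robust baseline regret. *NIPS*, 2016. arXiv:1607.03842.
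- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching via environment poisoning: Training-time adversarial attacks against reinforcement learning. *ICML*, 2020. arXiv:2003.12909.
- Rakhsha, A., Radanovic, G., Devidze, R., Zhu, X., and Singla, A. Policy teaching in reinforcement learning via environment poisoning attacks. *JMLR*, 22, 2021. arXiv:2011.10824.
- Silva, R., Farina, G., Melo, F. S., and Veloso, M. A theoretical and algorithmic analysis of configurable MDPs. *ICAPS*, 2019.
- Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

## A. List of Appendices

- Appendix B discusses further related work.
- Appendix C recalls standard facts and derives Lemma 1.
- Appendix D proves Lemmas 2 and 3, Theorem 1, Corollary 1 and Theorem 3.
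- Appendix E proves Theorem 2.
- Appendix F proves Theorem 4.
- Appendix G proves Theorem 5.

## B. Additional Related Work

**Optimizing over transition kernels.** Moving probability toward states of extreme value is standard in bounded-parameter MDPs (Givan et al., 2000) and optimistic planning (Jaksch et al., 2010). It also underlies the sink-state attack of Rakhsha et al. (2020). System (L) uses both extremes at once, for an unknown value function. Ghatrani and Ghate (2023) study inverse problems for transition probabilities. They obtain a linear program when the values are prescribed, and a bilinear program, treated heuristically, when only the policy is prescribed.

**Hardness results.** NP-hardness is known for minimizing the difference between the returns of two policies over an uncertainty set (Petrik et al., 2016), and for configurable MDPs (Silva et al., 2019). Neither problem asks for a given policy to be made optimal. Appendix F imposes one constraint per small clique and then applies Ramsey's theorem, an idea taken from Chekuri and Khanna (2004).

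## C. Background

For any policy $\pi$, averaging the definition of $\Delta$ against $\mu^\pi$ gives the identity of Even-Dar et al. (2005):
$$\rho^{\pi_\dagger}-\rho^\pi=\sum_s\mu^\pi(s)\Delta(s,\pi(s)).\tag{2}$$
The number $\tau(s,a)$ is the mean return time to $s$ under $\pi_\dagger\{s;a\}$, so it equals $1/\mu^{\pi_\dagger\{s;a\}}(s)$. Since $\Delta$ vanishes on target pairs, (2) gives
$$\rho^{\pi_\dagger}-\rho^{\pi_\dagger\{s;a\}}=\Delta(s,a)/\tau(s,a).$$

Lemma 1 of Rakhsha et al. (2020) states that a policy is $\epsilon$-robust optimal exactly when its gain exceeds that of each neighbor by at least $\epsilon$. This yields our Lemma 1. For $\epsilon=0$, the lemma also follows directly from (2).

We repeatedly use the following elementary bound. If distributions $\nu,\nu'$ satisfy $\|\nu-\nu'\|_1\le2\lambda$, then every function $f$ satisfies
$$|\nu f-\nu'f|\le\lambda\,sp(f).\tag{3}$$

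## D. Proofs for Offline Attacks: Linear Programs (Sections 4.1, 4.2 and 4.4)

**Proof of Lemma 2.** Let $\pi=\pi_\dagger\{s;a\}$, and let $\mu$ be its stationary distribution under $P$. Put $f(x)=\overline T(x,s)$, so that $0\le f\le\overline D$. The equations for hitting times give
$$1+\overline Pf(x,\pi(x))-f(x)=\overline\tau(s,a)\,\mathbf 1[x=s].$$
Average this against $\mu$. Since $\sum_x\mu(x)f(x)=\sum_x\mu(x)Pf(x,\pi(x))$ and $\mu(s)=1/\tau(s,a)$, we obtain
$$\frac{\overline\tau(s,a)}{\tau(s,a)}=1+\sum_x\mu(x)\,(\overline P-P)f(x,\pi(x)).$$
By (3), the last sum has absolute value at most $\lambda\overline D$. ∎

**Proof of Lemma 3.** A row satisfies $P\ge\overline P-m_\lambda$ exactly when it has the form
$$\overline P(s,a,\cdot)-m_\lambda(s,a,\cdot)+\nu,\qquad \nu\ge0,\quad\sum_x\nu(x)=\sum_xm_\lambda(s,a,x).$$
Suppose $s^+$ maximizes $V$ and $s^-$ minimizes it. Every such row then satisfies
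$$E_{s^-}V(s,a)\le PV(s,a)\le E_{s^+}V(s,a),\tag{4}$$
and every value in this interval is attained by some $\nu$ supported on $\{s^-,s^+\}$.

Given a kernel as in the lemma, let $(\rho,V)$ solve (1), and let $s^+,s^-$ be a maximizer and a minimizer of $V$. Then (4) implies (L).

Conversely, let $(\rho,V)$ solve (L). In each target row, split $\nu$ between $s^-$ and $s^+$ so that (1) holds. The second line of (L) makes this possible. In each non-target row, put all of $\nu$ on $s^-$. The resulting kernel is admissible because $m_\lambda\le(1-\delta)\overline P$, so it is ergodic. By uniqueness in (1), its gaps can be computed from $(\rho,V)$. They are the left-hand sides in the third line of (L). ∎

**Proof of Theorem 1.** As $\lambda$ grows, $m_\lambda$ does not decrease and $\tau_\lambda$ does not increase. By Lemma 3, solvability is therefore monotone in $\lambda$.

Gaps are continuous functions of the admissible kernel. Hence the pairs $(\lambda,P)$ with $\lambda\in[0,1]$, $P\ge\overline P-m_\lambda$, and $\Delta\ge\epsilon\tau_\lambda$ on non-target pairs form a compact set. It follows that the minimum defining $\lambda_\epsilon$ is attained. Testing $\lambda=1$ decides whether $\lambda_\epsilon$ is finite, and bisection approximates it.

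*Lower bound.* Let $P$ be feasible for (P2) with cost $2\lambda$. Then $\lambda\le1$. Each entry of $\overline P$ is lowered by at most $\lambda$, and by at most a $1-\delta$ fraction of itself, so $P\ge\overline P-m_\lambda$. Lemma 2 and $\tau\ge1$ give $\tau\ge\tau_\lambda$. Lemma 1 then gives $\Delta\ge\epsilon\tau_\lambda$ on non-target pairs. By Lemma 3, $\lambda\ge\lambda_\epsilon$.

*Upper bound.* For $\lambda_\epsilon\le\lambda\le1$, let $\widehat P$ be the kernel from Lemma 3. In each row, at most $k$ entries decrease, each by at most $\lambda$. Hence $\|\widehat P-\overline P\|_\infty\le2k\lambda$.

On non-target pairs, $\widehat\Delta/\widehat\tau\ge\epsilon\tau_\lambda/\widehat\tau$. Since $\tau_\lambda\ge1$ and $\widehat\tau\le H$, we have $\tau_\lambda/\widehat\tau\ge1/H$. Lemma 2, applied with $k\lambda$ in place of $\lambda$, also gives
$$\frac{\tau_\lambda}{\widehat\tau}\ge\frac{\overline\tau/\widehat\tau}{1+\lambda\overline D}\ge\frac{1-k\lambda\overline D}{1+\lambda\overline D}.$$
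This proves part 2. Applying part 2 with $H\epsilon$ in place of $\epsilon$ gives $\mathrm{Opt}_\epsilon\le2k\lambda_{H\epsilon}$. ∎

**Proof of Corollary 1.** Take the infimum over $\epsilon>0$ in $2\lambda_\epsilon\le\mathrm{Opt}_\epsilon\le2k\lambda_{H\epsilon}$. This proves the bounds. It also shows that $\mathrm{Opt}_+<\infty$ exactly when $\lambda_\epsilon\le1$ for some $\epsilon>0$, which is the stated condition.

For fixed $\lambda,s^+,s^-$, the system (L) is linear in $(\rho,V,\epsilon)$. Maximizing $\epsilon$ subject to (L) and $\epsilon\le1$ therefore decides whether a positive $\epsilon$ is possible. Bisect on $\lambda$ with this test to accuracy $\zeta/(2k)$, and apply part 2 of Theorem 1. ∎

**Proof of Theorem 3.** With discounting, $PV$ is replaced by $\gamma PV$ in (1) and in the definition of $\Delta$. Solutions of (1) are unique up to the shift $(\rho,V)\mapsto(\rho-(1-\gamma)b,\,V+b)$, which leaves $\Delta$ unchanged. Identity (2) remains valid, and so does the neighbor criterion (Rakhsha et al., 2021, Lemma 1). Hence our Lemma 1 still holds.

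Set $\lambda=c/(2C_p)$ and change (L) in three ways:

- Multiply each term $E_yV$ by $\gamma$.
- Replace $\tau_\lambda$ by $1$.
- Replace $\overline R$ by variables $R$ subject to $|R-\overline R|\le c/C_r$.

The system remains linear. An attack of cost at most $c$ and margin at least $\epsilon$ has $P\ge\overline P-m_\lambda$, $|R-\overline R|\le c/C_r$, and $\Delta\ge\epsilon$ on non-target pairs. By (4), it gives a solution. So if the system is unsolvable, no such attack exists.

Given a solution, the construction in Lemma 3 yields an attack with $\Delta\ge\epsilon$ on non-target pairs, and hence with margin at least $\epsilon/H$. Its cost is at most $c+2k\lambda C_p=(k+1)c$. If we impose $R=\overline R$, the first term disappears. ∎

## E. Proofs for Offline Attacks: Closed-Form Bounds (Section 4.3)

**A perturbation inequality.** Let $P$ be admissible with cost $c$. Put $Q=\overline R-\rho+PV$ and $F=Q-\overline Q$. Then
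$$F=(\overline\rho-\rho)+(P-\overline P)\overline V+P(V-\overline V).$$
By (3), the second term has span at most $c\cdot sp(\overline V)$. Any two rows of $P$ are at $\ell_1$ distance at most $2(1-\alpha)$, so the third term has span at most $(1-\alpha)\,sp(V-\overline V)$. Since $V-\overline V$ is the restriction of $F$ to target pairs, $sp(V-\overline V)\le sp(F)$. Therefore $\alpha\cdot sp(F)\le c\cdot sp(\overline V)$.

Let $\theta=\max_{s,a}(\Delta-\overline\Delta)(s,a)/sp(\overline V)$, which is nonnegative because target pairs contribute $0$. Since $(\Delta-\overline\Delta)(s,a)=F(s,\pi_\dagger(s))-F(s,a)$, we get $\alpha\theta\le c$. Admissibility gives $\alpha\ge\delta\overline\alpha$. Each row moves by at most $c/2$ in total variation, so also $\alpha\ge\overline\alpha-c$. Substituting each of these bounds gives
$$c\ \ge\ \overline\alpha\cdot\max\Big\{\delta\theta,\ \frac{\theta}{1+\theta}\Big\}.\tag{5}$$
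The right-hand side is nondecreasing in $\theta$. A feasible kernel has $\Delta\ge0$, so $\theta\ge\theta_0$. This proves the first claim of Theorem 2.

**Upper bound.** Let $\lambda=\theta_{2\epsilon}$. For a pair $i=(s,a)$, consider the admissible rows within $\ell_1$ distance $2\lambda$ of the original row. Let $u_i\ge0$ be the largest increase of $P\overline V(i)$ among them, and let $d_i\ge0$ be the largest decrease.

For any pairs $i,j$, the assumption $\lambda\le(1-\delta)\overline\alpha$ provides a measure $\nu$ of mass $\lambda$ with
$$0\le\nu\le(1-\delta)\min\{\overline P(i,\cdot),\overline P(j,\cdot)\}.$$
Move $\nu$ to a maximizer of $\overline V$ in row $i$, and to a minimizer in row $j$. This shows that
$$u_i+d_j\ge(\lambda\max\overline V-\nu\overline V)+(\nu\overline V-\lambda\min\overline V)=\|\overline\chi_{2\epsilon}\|_\infty.$$

Let $u$ be the smallest $u_i$ over target pairs. Raise $P\overline V$ by exactly $u$ in every target row, which is possible by convexity. Lower it by $d_j$ in every non-target row $j$. Then $(\overline\rho+u,\overline V)$ solves (1), and each non-target gap grows by $u+d_j\ge\|\overline\chi_{2\epsilon}\|_\infty$. Thus $\Delta\ge2\epsilon\overline\tau$ on non-target pairs.

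If $\epsilon=0$, the attack is feasible by Lemma 1. Otherwise $\lambda\overline D\le1/2$, so Lemma 2 gives $\tau\le2\overline\tau$, and Lemma 1 applies again. The cost is at most $2\lambda$.

**Remaining lower bound.** An optimal kernel has cost at most $2\theta_{2\epsilon}$. If $\epsilon>0$, Lemma 2 gives $\tau\ge\overline\tau/2$. For every $\epsilon\ge0$ we therefore have $\Delta\ge\epsilon\overline\tau/2$ on non-target pairs, so $\theta\ge\theta_{\epsilon/2}$. Since $\theta_{\epsilon/2}\le\theta_{2\epsilon}\le1$, inequality (5) gives $\mathrm{Opt}_\epsilon\ge\overline\alpha\,\theta_{\epsilon/2}/2$. ∎

## F. Proofs for Limits on the Attack Cost (Section 5.1)

We use two published results.

- For every $\zeta>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\zeta}$ from those with none of size greater than $n^\zeta$ (Zuckerman, 2007, building on Håstad, 1999).
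- A graph with no $q$-clique and no independent set of size greater than an integer $r$ has fewer than $\binom{q+r-1}{q-1}\le(r+1)^{q-1}$ vertices (Erdős and Szekeres, 1935).

### F.1 Construction

Fix an integer $b\ge2/\eta$ and put $q=b(k-1)$. Fix a positive multiple $\omega$ of $b$ with $e^{\eta\omega/2}>8$. We can then choose a rational $\sigma$ with
$$2e^{-(k-\eta/2)\omega}\ \le\ \sigma\ \le\ \tfrac14e^{-(k-\eta)\omega}.\tag{6}$$
These constants depend only on $k$ and $\eta$. Take a graph from the gap problem with $\zeta=1/(4q)$. We may assume that $n$ is large. Put
$$\beta=n^{-2},\qquad L=\omega n^2,\qquad B=\lceil\sqrt n\rceil,\qquad\delta=1/n,\qquad c=2\beta.$$

A *selector* for a list of states $(y_1,\dots,y_m)$ is a path of $m$ new states. Its $j$-th state moves to $y_j$ with probability $1/(m-j+1)$, and otherwise moves to the next state of the path. Started at its first state, it reaches a uniformly random member of the list within $m$ steps.

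The MDP has a distinguished state $z$. The remaining states and their transitions are as follows.

- Each vertex $i$ has a state $x_i$, which moves to a state $t$ with probability $\beta$ and otherwise stays put.
- There is a selector for $(x_1,\dots,x_n)$, with first state $u$.
- Each $q$-clique $C$ has its own *corridor* $w_1,\dots,w_L$. Split $C$ into blocks $C_0,\dots,C_{b-1}$ of size $k-1$. The state $w_j$ moves to $x_i$ with probability $\beta$ for each $i\in C_{j\bmod b}$. Otherwise it moves to $w_{j+1}$, where $w_{L+1}=u$.
- There is a selector, with first state $v$, for the list consisting of $z$, then the first states of all corridors, then $u$.
- The state $t$ moves to $v$ with probability $1/(nW)$, where $W=|S|+n^2$, and otherwise stays put.

At each of these states, all actions have the same transitions. The target action earns $0$ and the others earn $-1$. The actions at $z$ are deterministic:

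| Action at $z$ | Next state | Reward |
|---|---|---|
| target action | $u$ | $-1$ |
| $a_s$, for each state $s\ne z$ | $s$ | $-B$ |
| $a_C$, for each $q$-clique $C$ | first state of the corridor of $C$ | $-\sigma$ |

The MDP has polynomial size and branching factor at most $k$. Without using any action at $z$, every state other than $z$ can reach $t$, and $t$ can reach every state. Every action at $z$ leaves $z$. Hence every policy induces an irreducible chain, which is aperiodic because of the loop at $t$.

For an admissible kernel, abbreviate $T(s)=T(s,z)$ and $\tau_\dagger=\tau(z,\pi_\dagger(z))$. The policy $\pi_\dagger\{z;a\}$ receives nonzero reward only at $z$, so its gain is $\overline R(z,a)/\tau(z,a)$. Thus $\pi_\dagger$ is at least as good as its neighbors at $z$ exactly when
$$\tau(z,a_s)\le B\tau_\dagger\quad\text{for all }s\ne z,\qquad\tau(z,a_C)\le\sigma\tau_\dagger\quad\text{for all }C.\tag{7}$$

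### F.2 A Large Independent Set Gives a Cheap Attack

Let $I$ be an independent set with $|I|\ge n^{1-\zeta}\ge n^{3/4}$. Each clique contains at most one vertex of $I$. Make the following changes for all actions at the states concerned.

- At $x_i$ with $i\notin I$, move probability $(1-\delta)\beta$ from $t$ to $z$.
- At a corridor state whose block contains some $i\in I$, move probability $(1-\delta)\beta$ from $x_i$ to $z$.
- At every other corridor state $w_j$, move probability $\beta$ from $w_{j+1}$ to $z$.

This kernel is admissible and has cost at most $2\beta=c$.

Let $\phi(s)$ be the probability of reaching $t$ before $z$ from $s$. Before it reaches $\{t,z\}$, a trajectory visits at most one vertex state, where it stays $n^2$ steps in expectation. It visits every other state at most once. The expected time to reach $\{t,z\}$ is thus at most $W$, whereas $T(t)\ge nW$. If the action $a$ leads from $z$ to $s$, it follows that
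$$\phi(s)\le\frac{\tau(z,a)}{T(t)}\le\phi(s)+\frac2n.\tag{8}$$

We have $\phi(x_i)=1$ for $i\in I$ and $\phi(x_i)=\delta$ otherwise, so $\phi(u)\ge n^{-1/4}$. For large $n$, we have $1+2/n<B\phi(u)$. By (8), the first family of inequalities in (7) holds strictly.

Now consider a corridor. At most $L/b$ of its states have a block that meets $I$, and these continue forward with probability $1-(k-1)\beta$. All its other states continue with probability $1-k\beta$. By (6), the probability of traversing the whole corridor is at most
$$e^{-\beta(kL-L/b)}=e^{-(k-1/b)\omega}\le\sigma/2.$$
Side exits to vertices outside $I$ contribute at most $\delta$ to $\phi(w_1)$. Side exits to a vertex of $I$ have total probability at most $L\delta\beta=\omega/n$. By (8), for large $n$,
$$\frac{\tau(z,a_C)}{T(t)}\le\frac\sigma2\phi(u)+\frac{\omega+3}{n}<\sigma\phi(u)\le\frac{\sigma\tau_\dagger}{T(t)}.$$

So all inequalities in (7) are strict. Non-target actions at states other than $z$ have gap $1$. The margin is therefore positive. The entries of the kernel have polynomial bit length, uniformly in $I$. By Cramer's rule, the margin is at least $2^{-r(n)}$ for a fixed polynomial $r$. The reduction sets $\epsilon=2^{-r(n)}$, and then $\mathrm{Opt}_\epsilon\le c$.

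### F.3 Small Independent Sets Rule Out Cheap Attacks

Suppose that no independent set has more than $n^\zeta$ vertices. Let $\lambda=(k-\eta)\beta$. Suppose, for a contradiction, that $\pi_\dagger$ is optimal under an admissible kernel $P$ of cost at most $2\lambda$. Then (7) holds. Put $T^*=\max_sT(s)$.

If $s$ attains $T^*$, then $(1-\lambda)T^*\le\tau(z,a_s)\le B\tau_\dagger$, so
$$T^*\le2B\tau_\dagger.\tag{9}$$
The state $x_1$ keeps a loop of probability at least $1-(k+1)\beta$, so $1\le(k+1)\beta T^*$. Put $d=(2k+1)\beta T^*$. Then $1+\lambda T^*\le d$, and (9) gives $d=O(n^{-3/2})\,\tau_\dagger$. By (3),
$$\tau_\dagger\le T(u)+d,\qquad T(s)\le\sum_x\overline P(s,\pi_\dagger(s),x)T(x)+d\quad(s\ne z).$$
The first inequality gives $T(u)\ge\tau_\dagger/2$. Iterating the second along the selector starting at $u$ gives
$$\tau_\dagger\le\frac1n\sum_iT(x_i)+(n+1)d.$$

Let $J=\{i:T(x_i)\ge\tau_\dagger/2\}$. Dividing by $\tau_\dagger$ and using (9), we obtain
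$$1\le\frac12+\frac{2B|J|}{n}+O(n^{-1/2}).$$
Hence $|J|\ge\sqrt n/5$ for large $n$. Since $(n^\zeta+1)^{q-1}\le2^qn^{1/4}<\sqrt n/5$, the set $J$ contains a $q$-clique $C$.

Under $\overline P$, every exit from the corridor of $C$ leads to $u$ or to some $x_i$ with $i\in J$. All these states have $T\ge\tau_\dagger/2$. Each row of $P$ keeps probability at least $1-\lambda$ on its original support. Backward induction along the corridor, followed by the step from $z$, gives
$$\tau(z,a_C)\ge(1-\lambda)^{L+1}\,\frac{\tau_\dagger}{2}=(1-o(1))\,e^{-(k-\eta)\omega}\,\frac{\tau_\dagger}2>\sigma\tau_\dagger,$$
where the last step uses (6). This contradicts (7). The minimum in (P2) is attained whenever the problem is feasible, so $\mathrm{Opt}_0>2\lambda=(k-\eta)c$. ∎

## G. Proofs for Limits on the Margin (Section 5.2)

### G.1 Construction

We reduce from satisfiability of CNF formulas in variables $x_1,\dots,x_n$. After adding the clauses $x_i\vee\neg x_i$, every literal occurs in some clause. The states are a hub $h$, a state $z$, the $2n$ literals and the clauses. Let $N=|S|$, which we may assume is large, and put
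$$\xi=N^{-\lceil6/\eta\rceil},\qquad g=N\xi,\qquad\epsilon=\xi/N^2.$$
All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ in this appendix are absolute.

The actions are the target action and $0,1,\dots,n$. The following table defines the rewards and an auxiliary kernel $P^0$.

| State | Action | Reward | Next state under $P^0$ |
|---|---|---|---|
| $h$ | target | $0$ | $h$ |
| $z$ | target | $-2$ | $h$ |
| clause | target | $-1$ | $h$ |
| literal | target | $1/2$ | uniform over the clauses containing it |
| $h$ | $i\ge1$ | $9/4$ | uniform over $\{x_i,\neg x_i\}$ |
| clause | $i\ge1$ | $1-g$ | $h$ |
| any state | any remaining action | $-g$ | $z$ |

We call the pairs in the last line *idle*. Action $0$ is idle at every state. Let $\overline P=(1-\xi)P^0+\xi/N$, which is ergodic. The admissible kernels are exactly $P=\frac12\overline P+\frac12K$, with $K$ an arbitrary kernel. When an action is omitted from the notation, it is the target action.

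Two facts hold for every admissible kernel.

First, all entries are at least $\xi/(2N)$. So all hitting and return times are at most $2N/\xi$, and $H\le2N/\xi$.

Second, from any state, $\pi_\dagger$ is at $h$ after two steps with probability at least $(1-\xi)^2/4\ge1/5$. So $T(s,h)\le10$. If $f(h)=0$, then
$$f(s)=\mathbb E_s\sum_{j<\text{hitting time of }h}(f-Pf)(s_j).\tag{10}$$
We normalize $V(h)=0$, and (10) gives $V=O(1)$.

### G.2 A Satisfying Assignment Gives Margin $\epsilon$

Fix a satisfying assignment. For the target action, let $K$ send $h$ to a uniformly random true literal, and send clauses and true literals to $h$. Let all other rows of $K$ lead to $z$. Define
$$V^0(h)=V^0(\text{true literal})=0,\quad V^0(\text{clause})=-1,\quad V^0(\text{false literal})=-2,\quad V^0(z)=-4.$$
Substitution shows that $(0,V^0)$ solves (1) for the kernel $\frac12P^0+\frac12K$. It therefore solves (1) for $P$ up to an error $O(\xi)$. Averaging against the stationary distribution gives $\rho=O(\xi)$. Applying (10) to $V-V^0$ then gives $V=V^0+O(\xi)$.

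Up to $O(\xi)$, the non-target gaps are:

- $1/4$ at $(h,i)$ for $i\ge1$;
- $g$ at $(C,i)$ for a clause $C$ and $i\ge1$;
- $V^0(s)+4+g$ at an idle pair with state $s$.

Since $g=N\xi$, all these gaps are at least $g/2$. We bound $\Delta/\tau$ in three cases.

*The pairs $(h,i)$ with $i\geq 1$, and idle pairs with $s\ne z$.* Here $\Delta\ge1/5$ and $\tau\le2N/\xi$.

*Idle pairs at $z$.* These leave $z$ with probability at most $\xi$, so $\tau\le1+2N$.

*The pairs $(C,i)$ with $i\geq 1$.* The clause $C$ contains a true literal, so $\pi_\dagger$ moves from $h$ to $C$ in two steps with probability $\Omega(N^{-2})$. It thus reaches $C$ from any state within four steps with probability $\Omega(N^{-2})$, and $\tau=O(N^2)$.

In every case $\Delta/\tau=\Omega(\xi/N)$, which exceeds $\epsilon$ for large $N$.

### G.3 An Unsatisfiable Formula Allows Margin Only $O(g^2)$

Suppose the formula is unsatisfiable. Let $P$ be any admissible kernel under which $\pi_\dagger$ is optimal, and let $\mu$ be the stationary distribution of $\pi_\dagger$. We find a clause that has a small gap and is rarely visited.

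**Step 1: comparison with a fixed potential.** Let $W$ equal $0$ on $h$ and on literals, $-1$ on clauses, and $-2$ on $z$. The target rewards equal $W-\frac12P^0W$. Put $U=W-V$ and $f=-\frac12KW\ge0$. Equation (1) becomes
$$U-PU=f+\rho+O(\xi).$$
Averaging against $\mu$ gives $\mu f=-\rho+O(\xi)$. The policy that always plays action $0$ has gain $-g$, so $\rho\ge-g$. Together with $\mu f\ge0$, this yields
$$\rho=O(g),\qquad\mu f=O(g),\qquad U-PU=f+O(g).\tag{11}$$
By (10), $U\ge-O(g)$. In particular, $V(C)\le-1+O(g)$ for every clause $C$.

**Step 2: the smallest value.** Let $m=\min V$. By (1) and (11), every state $s$ that is not a literal satisfies
$$V(s)\ge\overline R(s,\pi_\dagger(s))+m/2-O(g).$$
Using this for clauses, every literal $\ell$ satisfies
$$V(\ell)\ge\tfrac12+\tfrac12(-1+m/2)+m/2-O(g)=\tfrac34m-O(g).$$
Applying the appropriate inequality at a minimizer of $V$ gives $m\ge-4-O(g)$. Hence, for every clause $C$,
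$$\Delta(C,1)\le\rho+V(C)-(1-g)-m/2+O(\xi)\le O(g).\tag{12}$$

**Step 3: choosing the clause.** For every $i\geq 1$, optimality gives
$$0\le\Delta(h,i)\le-\tfrac94-\tfrac14\big(V(x_i)+V(\neg x_i)\big)-m/2+O(g).$$
Thus $U(x_i)+U(\neg x_i)\ge1-O(g)$. Call a literal $\ell$ *low* if $U(\ell)\ge1/3$. Every variable has a low literal, so some assignment makes all literals that are not low true. This assignment falsifies some clause $C$, and all literals of $C$ are low.

**Step 4: the clause is rarely visited.** By stationarity, $U=O(1)$ and (11),
$$\sum_{x,y}\mu(x)P(x,y)\big(U(x)-U(y)\big)^2=2\sum_x\mu(x)\,U(x)\,(U-PU)(x)=O(g).\tag{13}$$
We claim that $\mu(C)=O(g)$. If $U(C)\ge1/6$, this follows from the term $(C,h)$ of (13), because $P(C,h)\ge1/3$ and $U(h)=0$.

If $U(C)<1/6$, the terms $(\ell,C)$ with $\ell\in C$ give $\sum_{\ell\in C}\mu(\ell)P(\ell,C)=O(g)$. Every other state $x$ has $P^0(x,C)=0$, so
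$$P(x,C)\le\xi+\tfrac12K(x,C)\le\xi+f(x).$$
By (11), $\mu(C)=\sum_x\mu(x)P(x,C)=O(g)$, which proves the claim.

**Step 5: the margin.** The mean return time to $C$ under $\pi_\dagger$ satisfies $1/\mu(C)\le11+T(h,C)$. Hence $T(h,C)=\Omega(1/g)$, and
$$\tau(C,1)\ge T(h,C)/3=\Omega(1/g).$$
By (12), the margin of $P$ is $O(g^2)=O(N^2\xi^2)$. On the other hand,
$$\frac{\epsilon}{H^{1-\eta}}\ge\frac{\xi^{2-\eta}}{2N^3}\ge\frac{N^3\xi^2}{2}.$$
For large $N$, no admissible kernel attains this margin, so $\mathrm{Opt}_{\epsilon/H^{1-\eta}}=\infty$. ∎
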